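# The sharp worst-case error of cluster-aware sketch quantization

Claude

*Autonomous unpublished manuscript*

**Abstract** Cluster-aware sketch quantization (CASQ) gives each of $N$ gradient coordinates one of $K$ labels, hashes the clusters into $m$ buckets in total, and decodes by bucket averages. Its convergence rate depends on a contraction constant $\delta$ whose value has not been determined. We ask how many buckets a given $\delta$ requires. For all $N\ge m\ge2K\ge4$, we show that the best constant is
$$\delta=\frac{\tanh y}{y},\qquad y=\frac{\ln(N/m)+O(1)}{2(K-1)},$$
where $O(1)$ is bounded by an absolute constant. A linear-time clustering rule attains this value. We also show that (i) $K$-means labels, which CASQ uses, are asymptotically no better in the worst case than no labels at all, and (ii) the formula is asymptotically optimal for every format that decodes a coordinate from its own label and a comparable amount of side information.

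**Keywords** distributed training, gradient compression, sketch, quantization, minimax error

## 1 Introduction

Gradient compression reduces the communication cost of distributed stochastic gradient descent (SGD). With error compensation, a biased compressor $g\mapsto\hat g$ is safe to use if $\mathbb E\|\hat g-g\|^2\le(1-\delta)\|g\|^2$ for every $g$ [1]. The convergence bound then contains the factor $(1-\delta)/\delta^2$. A worst-case condition is appropriate here, because the input includes accumulated errors and need not resemble a fresh gradient.

Ge et al. [2] proposed CASQ, which spends its message on two resources: a short label for each coordinate and a small sketch of real numbers. They argue that $K$-means gives the optimal labels and that the compressor has some $\delta\in(0,1)$, but they give no value. In their experiments, enlarging the sketch beyond about $0.2\%$ of the gradient length brings little improvement.

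This raises a question: *what is the exchange rate between labels and hash buckets?* Each resource is weak alone. A fixed alphabet of $K$ levels with one scale has $\delta=O(K/\ln N)$ [3], and a sketch without labels has $\delta\le m/N$.

We show that the combination is much stronger. To reach $\delta=\tanh(y)/y$, the sketch needs $\Theta(Ne^{-2(K-1)y})$ buckets. One more label bit therefore roughly squares the required fraction of buckets. This gain requires labels chosen with the sketch in mind, and $K$-means can lose all of it.

Our contributions are the following.

- We give a linear-time rule for clustering and bucket allocation that keeps the message format and decoder of CASQ. A matching lower bound determines the necessary sketch size up to an absolute constant factor (Theorems 1 and 2).
- We compute the limiting constant under $K$-means labels. If $K$ is fixed and $m/N\to\rho$, it is $\rho(1-e^{-1/\rho})$ for every $K$. The optimum is about $2(K-1)/\ln(1/\rho)$ for small $\rho$ (Theorem 3).
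- We extend the lower bound to arbitrary encoders and side information. This covers labels chosen after hashing, designed hash functions, block scales, blockwise codebooks and separately stored outliers (Theorem 4).

## 2 Preliminaries

This section defines the compressor, the quantity to be determined, and the wider class of formats used for comparison. Norms are Euclidean, and $b=\log_2K$.

### 2.1 Cluster-aware sketch

A *clustering rule* partitions the coordinates of $g\in\mathbb R^N$ into at most $K$ clusters, each consisting of consecutive entries in sorted order. It gives cluster $k$ an array of $m_k\ge1$ buckets, with $\sum_km_k\le m$. The rule may be randomized.

Each coordinate is then hashed independently and uniformly into the array of its cluster. The decoded value $\hat g(i)$ is the average of the bucket containing $i$. The message consists of the labels, the array sizes and the bucket averages.

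As in [2], bucket averages are treated as real numbers. We allow a cluster to contain both signs, which does not affect the decoder. All our lower bounds on the error remain valid if this is forbidden, as it is in [2].

Let $N_k$ be the size of cluster $k$, and let $V_k$ be the sum of squared deviations of its entries from their mean. $K$-means minimizes $\sum_kV_k$. The effect of hashing follows from a standard sampling identity.

**Lemma 1.** If $N_k\ge2$, the expected squared error in cluster $k$ is $(1-t_k)V_k$, where
$$t_k=\frac1{N_k-1}\sum_{i=1}^{N_k-1}\Big(1-\frac1{m_k}\Big)^i,\qquad 1-\frac{N_k}{2m_k}\le t_k\le\min\Big\{1,\frac{m_k}{N_k}\Big\}.$$

For smaller clusters $V_k=0$, and we put $t_k=0$.

### 2.2 Contraction constant

**Definition 1** ([1]). A randomized compressor is *$\delta$-approximate* if $\mathbb E\|\hat g-g\|^2\le(1-\delta)\|g\|^2$ for all $g\in\mathbb R^N$.

Let $\delta^*(N,K,m)$ be the supremum of such $\delta$ over all clustering rules. For $y>0$, define
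$$\Phi(y)=1-\frac{\tanh y}{y}=\int_0^1\tanh^2(yt)\,dt,\qquad \alpha(y)=\frac12\Big(\frac{\tanh y}{y}-\operatorname{sech}^2y\Big).$$
Put $\Phi(y)=0$ for $y\le0$. The integral shows that, for $y>0$, $\Phi(y)$ increases, $\Phi(y)/y^2$ decreases, and $\Phi(y)\le\tanh^2y$.

### 2.3 Coordinatewise formats

**Definition 2.** In each format below, an arbitrary encoder sends labels $c_1,\dots,c_N\in\{1,\dots,K\}$. The decoding maps $F_i$ and $h_i$ may depend on shared randomness that is independent of $g$.

1. A *format with $s$ side bits* also sends $\zeta\in\{0,1\}^s$ and decodes $\hat g(i)=F_i(c_i,\zeta)$.
2. A *table format of size $m$* also sends a table $S\in\mathbb R^m$ and a header $\zeta\in\{0,1\}^m$, and decodes $\hat g(i)=S[h_i(c_i,\zeta)]$.

CASQ is a table format whose header marks the ends of the arrays. A general table format may inspect the hash functions and then optimize the labels and the table jointly.

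## 3 Energy-aware clustering

We first explain what the labels should do (Subsection 3.1) and then give the rule (Subsection 3.2). The *energy* of a set of entries is the sum of their squares.

### 3.1 Why the labels must depend on the sketch size

By Lemma 1, buckets remove a substantial part of $V_k$ only when their number is comparable to $N_k$. Large entries must therefore be placed in small clusters. The $K$-means objective does not involve $m$ and does not enforce this.

A difficult vector spreads its energy evenly over many orders of magnitude. The sketch can handle the largest entries, up to about $m$ of them. Counting both signs, this leaves a logarithmic range of about $\ln(N/m)$ for the labels to cover. Our rule accordingly splits the vector into a *tail* and a *bulk*.

### 3.2 Description of the rule

The parameters are $u,y>0$ with $u\le(K-1)y$. The zero vector is reproduced exactly, so assume $g\ne0$.

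**Algorithm 1** Energy-aware clustering and bucket allocation

1. Put $n=m-K$. Let $a_1\ge\dots\ge a_N$ be the magnitudes of the entries, and let $a_{N+1}=0$. Find the least $r\ge1$ with $\sum_{i\le r}a_i^2\ge na_{r+1}^2$. The $r$ entries of largest magnitude form the tail, and the others form the bulk.
2. Put $E=\sum_{i\le r}a_i^2$, $T=\min\{a_r,\sqrt{E/n}\}$ and $\lambda=T/\sinh u$.
3. Draw $\xi$ uniformly from $[0,1)$ and form the grid $G=2y(\xi+\mathbb Z)$. Cut the bulk at the thresholds $\lambda\sinh p$, for $p\in G\cap[-u,u]$. Give each bulk cluster one bucket.
4. Let $J_+$ be the number of grid points in $(u,(K-1)y)$. If $J_+\ge1$, divide $(0,1]$ into $J_+$ equal intervals and cluster the positive tail entries $x$ according to $T/x$. If $J_+=0$, add these entries to the top bulk cluster.
5. Treat the negative tail symmetrically, using the number $J_-$ of grid points in $(-(K-1)y,-u)$.
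6. Give a tail cluster of energy $E_k$ exactly $1+\lfloor nE_k/E\rfloor$ buckets.

Almost surely, $G$ has $K-1$ points in $(-(K-1)y,(K-1)y)$. Hence there are $K$ clusters, some possibly empty, and at most $K+n=m$ buckets.

The condition in step 1 is monotone in $r$, so repeated median selection finds $r$ in $O(N)$ time. The other steps use $O(1)$ evaluations of elementary functions per coordinate. The server does not need $\xi$, $T$ or $\lambda$.

## 4 Theoretical analysis

We first determine the compression error. We then compare it with $K$-means and with other formats, and finally state the consequence for SGD. The proofs are in Appendix A.

### 4.1 Compression error bound

In this subsection, $N\ge m\ge2K\ge4$ and $\Lambda=\ln(N/m)$. For Algorithm 1, define
$$\kappa=\frac{N}{n\sinh^2u},\qquad \tau_0=1+\frac1{\sinh^2u},\qquad \tau_J=\frac{1+1/n}{8J^2}\quad(J\ge1),\qquad \tau=\mathbb E\,\tau_{J_+}.$$
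None of these quantities depends on $g$.

**Theorem 1.** (1) If $\tau+\kappa\alpha(y)\le\Phi(y)$, then CASQ with Algorithm 1 is $\delta$-approximate with $\delta=\tanh(y)/y$.

(2) This condition holds for $u=\Lambda/2+2$ and $y=(\Lambda+16)/(2(K-1))$.

**Theorem 2** (Worst-case error of CASQ)**.**
$$\Phi\Big(\frac{\Lambda-36}{2(K-1)}\Big)\le1-\delta^*(N,K,m)\le\Phi\Big(\frac{\Lambda+16}{2(K-1)}\Big).$$

Since $\Phi(y)/y^2$ decreases and $y(1-\Phi(y))$ increases, Theorem 2 determines both $\delta^*$ and $1-\delta^*$ within a factor $1+O(1/\Lambda)$ as $\Lambda\to\infty$, uniformly in $K$. In particular,
$$\delta^*\sim\frac{2(K-1)}{\Lambda}\quad\text{if }K/\Lambda\to0,\qquad\qquad 1-\delta^*\sim\frac{\Lambda^2}{12K^2}\quad\text{if }K/\Lambda\to\infty.$$
Solving for $m$ answers the question in the introduction.

**Corollary 1.** Let $\delta=\tanh(y)/y$ with $y>0$, and put $m_0=Ne^{-2(K-1)y}$. For $\delta^*(N,K,m)\ge\delta$, it is sufficient that $m\ge e^{16}m_0$ and necessary that $m\ge e^{-36}m_0$.

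### 4.2 The cost of $K$-means labels

Let $\delta_{\rm KM}(N,K,m)$ be the best constant among rules that use an optimal $K$-means partition. The bucket allocation may depend on $g$ arbitrarily.

**Theorem 3.** Fix $K\ge1$. If $N\to\infty$ and $m/N\to\rho\in(0,1]$, then
$$\delta_{\rm KM}(N,K,m)\longrightarrow\rho\,(1-e^{-1/\rho}).$$

The case $K=1$ sends no labels and has the same limit as every other $K$. For small $\rho$ and fixed $K\ge2$, changing the clustering rule thus improves $1/\delta$ from about $1/\rho$ to about $\ln(1/\rho)/(2(K-1))$.

### 4.3 Optimality among coordinatewise formats

**Theorem 4.** Let $K\ge2$.

(1) If a format with $s\ge1$ side bits is $\delta$-approximate and $\Lambda=\ln(N/s)\ge1$, then
$$1-\delta\ge\Phi\Big(\frac{\Lambda-3\ln\Lambda-36}{2(K-1)}\Big).$$

(2) If a table format of size $m$ is $\delta$-approximate and $\Lambda=\ln(N/m)\ge1$, then
$$1-\delta\ge\Phi\Big(\frac{\Lambda-4\ln\Lambda-\ln b-37}{2(K-1)}\Big).$$

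Suppose that $m\ge2K$, $\Lambda\to\infty$ and $\ln b=o(\Lambda)$. By part (2), no table format improves on Algorithm 1 by more than a factor $1+o(1)$, in either $\delta$ or $1-\delta$. By part (1), the same holds if the $32m$ bits of a single-precision sketch are spent on any other side information.

### 4.4 Convergence

Let $f=W^{-1}\sum_{i=1}^Wf_i$ be $L$-smooth and bounded below by $f^*$. Worker $i$ draws a conditionally unbiased estimate $g_t^i$ of $\nabla f_i(\omega_t)$, with $\mathbb E\|g_t^i\|^2\le\sigma^2$. Using fresh randomness, it compresses $g_t^i+e_t^i$ to $\hat g_t^i$. It keeps $e_{t+1}^i=g_t^i+e_t^i-\hat g_t^i$, where $e_0^i=0$. The server sets $\omega_{t+1}=\omega_t-\eta W^{-1}\sum_i\hat g_t^i$.

The standard argument of [1] now has an explicit constant.

**Corollary 2.** With Algorithm 1 and $\delta$ as in Theorem 1,
$$\frac1R\sum_{t<R}\mathbb E\|\nabla f(\omega_t)\|^2\le\frac{2(f(\omega_0)-f^*)}{\eta R}+\eta L\sigma^2+\frac{4\eta^2L^2\sigma^2(1-\delta)}{\delta^2}.$$

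For a fixed ratio $m/N$, the constant $\delta$ does not depend on the model size.

## 5 Evaluation

We evaluate the guarantee at the sketch size used in [2], namely $m=N/200$. For $N\ge10^6$ and $K\le16$ we have $N/n\le201$. Choosing $u=(K-1-2J)y$ with an integer $J$ gives $J_+=J_-=J$. Table 1 checks the condition of Theorem 1(1).

**Table 1** Guarantees for every vector, when $m=N/200$ and $N\ge10^6$

| Label bits | $J$ | $y$ | $u$ | $\tau\le$ | $\kappa\alpha\le$ | $\Phi(y)\ge$ | $\delta\ge$ |
|---|---|---|---|---|---|---|---|
| 2 | 1 | 2.8 | 2.8 | 0.126 | 0.510 | 0.645 | **0.35** |
| 3 | 1 | 0.8 | 4 | 0.126 | 0.037 | 0.169 | **0.83** |
| 4 | 2 | 0.38 | 4.18 | 0.032 | 0.009 | 0.045 | **0.95** |

With $K$-means labels, the limit as $N\to\infty$ is below $0.005$ in all three rows. Our example approaches that limit only at the rate $K^3/\ln N$, so it does not predict such a gap at present model sizes.

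The additive constants in Theorems 2 and 4 are not optimized, and those lower bounds are informative only for large $\Lambda$. We have not run training experiments.

## 6 Related work

**Sketch-based compression.** Clustering before hashing was used for network flows by Fu et al. [4] and for gradients by Ge et al. [2]. The argument for $K$-means in [2] replaces the expected decoded value by the cluster mean. This removes the dependence on $m_k/N_k$ that drives Theorem 3. Giving large entries separate storage is also an established technique in weight quantization [5].

**Worst-case scalar quantization.** The variance bounds for NUQSGD [6] and ALQ [7] grow with $N$ when the number of levels is fixed.

The closest result is due to Zadeh and Constantinides [3], who study one fixed alphabet with one scale. For fixed $K=2^b\ge4$, their bounds place the optimal $\delta\ln N$ asymptotically between $2(K-2)$ and $2K$. We use their harmonic vector in the proof of Theorem 3. Their bound for a given alphabet contains ratios $(c-c')/(c+c')$ of adjacent levels, which are hyperbolic tangents on a logarithmic scale and anticipate the form of Lemma 2 below. Our results add the dependence on sketch size, have matching constants uniformly in $K$, and allow a different, data-dependent codebook at every coordinate.

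**Companding and dithering.** Minimax quantization under moment constraints was studied by Bath and VandeLinde [8]. Adler et al. [9] showed that an arcsinh compander is minimax at high resolution for probability vectors under KL loss. Random shifts of a companded grid are a known device; see, for example, [10]. Our hard distribution is a truncated Student law with two degrees of freedom. The quantile function of the untruncated law appears as a dual witness in the one-bit analysis of Jiang et al. [11].

**Rotation-based methods.** A random rotation followed by scalar quantization achieves relative error $O(4^{-b})$ in every dimension [12]. Each decoded coordinate then depends on all labels, so these methods fall outside Definition 2. Theorem 4 quantifies the cost of decoding each coordinate from its own label.

## 7 Conclusion

The worst-case error of a cluster-aware sketch is governed by the single ratio $\ln(N/m)/(2(K-1))$. A linear-time rule attains this trade-off, and no coordinatewise format improves it asymptotically. With a fixed number of $K$-means labels, the limiting guarantee is that of an unlabeled sketch. The exact optimal constant at a fixed, moderate ratio $m/N$ remains open.

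## Appendix A Proof of lemmas and theorems

### Appendix A.1 Proof of Lemma 1

The sum of squared deviations of $p$ numbers from their mean equals
$$\frac1p\sum_{i<j}(x_i-x_j)^2.\tag{A1}$$
Condition on the bucket sizes. A bucket of size $p\ge1$ is a uniformly random $p$-subset of the cluster, so (A1) gives it expected error $(p-1)V_k/(N_k-1)$.

If $O$ buckets are occupied, these errors sum to $(N_k-O)V_k/(N_k-1)$. Hence $t_k=(\mathbb EO-1)/(N_k-1)$. Inserting the entries one at a time gives $\mathbb EO=\sum_{i=0}^{N_k-1}(1-1/m_k)^i$, which proves the formula.

The lower bound follows from $(1-1/m_k)^i\ge1-i/m_k$. The upper bound follows from $t_k\le\mathbb EO/N_k$. ∎

### Appendix A.2 Proof of Theorem 1

Minimality of $r$ gives $E-a_r^2<na_r^2$. Together with $E\ge na_{r+1}^2$, this yields $T>0$ and
$$a_{r+1}\le T\le a_r,\qquad nT^2\le E\le(n+1)T^2.\tag{A2}$$

*Bulk entries.* Each bulk cluster corresponds to a cell of $G$. If the midpoint of that cell is $c$, put $q=\lambda\sinh c/\cosh y$. An average minimizes squared error, so we may bound the error of the cluster by decoding all its members as $q$. This includes any tail entries added to it.

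Write a bulk entry as $x=\lambda\sinh v$, with $|v|\le u$. The midpoint of its cell is $v+t$, where $t$ is uniform on $[-y,y]$. Therefore
$$q-x=x\Big(\frac{\cosh t}{\cosh y}-1\Big)+\sqrt{\lambda^2+x^2}\,\frac{\sinh t}{\cosh y}.$$
The cross term in the square is odd in $t$. Direct integration gives
$$\mathbb E\frac{\sinh^2t}{\cosh^2y}=\alpha(y),\qquad \mathbb E\Big(\frac{\cosh t}{\cosh y}-1\Big)^2=\Phi(y)-\alpha(y).$$
It follows that $\alpha\le\Phi$ and
$$\mathbb E(q-x)^2=\Phi(y)x^2+\alpha(y)\lambda^2.$$
By (A2), $N\lambda^2\le\kappa E$. The bulk thus contributes at most $\Phi(y)(\|g\|^2-E)+\kappa\alpha(y)E$.

*Positive tail entries when $J_+=J\ge1$.* In a tail cluster, the numbers $1/x_i$ lie in an interval of length $1/(JT)$. Their variance under the weights $x_i^2/E_k$ is therefore at most $1/(4J^2T^2)$. By (A1),
$$N_kV_k=\sum_{i<j}x_i^2x_j^2\Big(\frac1{x_i}-\frac1{x_j}\Big)^2\le\frac{E_k^2}{4J^2T^2}.$$
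Since $m_k\ge nE_k/E$, Lemma 1 and (A2) bound the expected error of the cluster by
$$\frac{N_kV_k}{2m_k}\le\frac{E_kE}{8J^2nT^2}\le\tau_JE_k.$$

*Positive tail entries when $J_+=0$.* Here $q=\lambda\sinh(u+t)/\cosh y$ for some $|t|\le y$. Hence
$$-\lambda e^{-u}\le q\le\lambda e^u=2T+\lambda e^{-u}.$$
Let $x\ge T$. If $q\ge0$, then $q(q-2x)\le q(q-2T)\le\lambda^2$. If $q<0$, then $q(q-2x)\le(x/T)|q|(|q|+2T)\le\lambda^2x/T$. In both cases,
$$(x-q)^2\le x^2+\lambda^2x^2/T^2=\tau_0x^2.$$

The negative tail is symmetric, and $J_-$ has the same law as $J_+$. The whole tail therefore contributes at most $\tau E$. Altogether,
$$\mathbb E\|\hat g-g\|^2\le\Phi(y)\|g\|^2+\big(\tau+\kappa\alpha(y)-\Phi(y)\big)E,$$
which proves (1).

For (2), we have $n\ge m/2\ge2$ and $\sinh^2u\ge e^\Lambda\sinh^22\ge13N/m$. Thus $\kappa\le1/6$, and $\tau_J\le3/(16J^2)$ for $J\ge1$. Since $(K-1)y=u+6$, the variable $J_+$ is the floor or the ceiling of $3/y$ and has mean $3/y$. Note also that $\Phi(2)\ge1/2$.

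- If $y\le2$, then $J_+\ge3/(2y)$ and $\Phi(y)\ge y^2/8$. Hence $\tau\le y^2/12\le\frac23\Phi(y)$, while $\kappa\alpha\le\frac16\Phi(y)$.
- If $2<y\le3$, then $J_+\ge1$. Hence $\tau\le3/16\le\frac38\Phi(y)$, while again $\kappa\alpha\le\frac16\Phi(y)$.
- If $y>3$, then $J_+\in\{0,1\}$. Using $y\le u+6\le\sinh^2u$ and $\alpha\le1/(2y)$, we get
$$\tau+\kappa\alpha\le1-\frac{13}{16}\cdot\frac3y+\frac1y+\frac1{12y}\le1-\frac1y\le\Phi(y).$$

The condition holds in each case. ∎

### Appendix A.3 Two lemmas for the lower bounds

For $u>18$ and $K\ge2$, put
$$y=u/K,\qquad \gamma=\min\{y^2,1/y\},\qquad \varphi(z)=z-\tanh z.$$
The function $\varphi$ is convex on $[0,\infty)$, with $\varphi'=\tanh^2$ and $\varphi(z)\le z\tanh^2z$.

Let $\nu$ be the measure $\frac12\operatorname{sech}^2v\,dv$ on $[-u,u]$. Its total mass is $\tanh u$, and $\int\sinh^2v\,d\nu=\varphi(u)$.

**Lemma 2.** For any interval $I\subseteq[-u,u]$ of length $2z$,
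$$\min_q\int_I(\sinh v-q)^2\,d\nu=\varphi(z).$$

*Proof.* Assume $z>0$, let $I=[v_1,v_2]$, and put $\mu=\int_I\sinh v\,d\nu=(\operatorname{sech}v_1-\operatorname{sech}v_2)/2$. We have
$$\int_I\cosh^2v\,d\nu=z,\qquad \nu(I)=\frac{\tanh v_2-\tanh v_1}{2}=\frac{\sinh2z}{\cosh(v_1+v_2)+\cosh2z}.\tag{A3}$$
Using $\tanh^2+\operatorname{sech}^2=1$, we find
$$\nu(I)^2+\mu^2=\frac{\cosh2z-1}{2\cosh v_1\cosh v_2}=\nu(I)\tanh z.$$
The minimum is therefore $z-\nu(I)-\mu^2/\nu(I)=z-\tanh z$. ∎

**Lemma 3.** With $y'=(u-18)/(K-1)$,
$$\frac{K\varphi(y)-2\gamma}{\varphi(u)}\ge\Phi(y').$$

*Proof.* Put $\theta=y'/y=(u-18)/(u-y)$.

Suppose first that $y\le6$, so that $\theta\le1-12/u$. The function
$$\frac{\Phi'(z)}z=\int_0^1 2t\,\frac{\tanh zt}{z}\operatorname{sech}^2(zt)\,dt$$
decreases, and $z^2\Phi'(z)=\tanh z-z\operatorname{sech}^2z$ increases. Since $\Phi'(1)>1/3$, we obtain $z\Phi'(z)\ge\frac13\min\{z^2,1/z\}$. Consequently,
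$$\Phi(y)-\Phi(y')=\int_\theta^1y\Phi'(ty)\,dt\ge\frac\gamma3\int_\theta^1t\,dt\ge\frac{\gamma(1-\theta)}6\ge\frac{2\gamma}u.$$
Thus $K\varphi(y)-2\gamma=u\Phi(y)-2\gamma\ge u\Phi(y')\ge\varphi(u)\Phi(y')$.

Now suppose that $y>6$. Then $2\gamma=2K/u\le5(K-1)\tanh(y)/u$, and so
$$1-\frac{K\varphi(y)-2\gamma}{\varphi(u)}=\frac{K\tanh y-\tanh u+2\gamma}{\varphi(u)}\le\frac{(K-1)(1+5/u)\tanh y}{u-1}\le\frac{(K-1)\tanh y}{u-6}.$$
By concavity, $\tanh y'\ge\min\{1,\theta\}\tanh y\ge\frac{u-18}{u-6}\tanh y$. The last displayed expression is therefore at most $\tanh(y')/y'$. ∎

### Appendix A.4 Proof of Theorem 2

The upper bound is Theorem 1. For the lower bound, take $u=\Lambda/2$. We may assume $u>18$, and we use the notation of Appendix A.3.

*The vector.* Split $[-u,u]$ into $N$ consecutive pieces of equal $\nu$-mass. Let $g(i)$ be the $\nu$-average of $\sinh v$ on piece $i$. Let $d$ be the sum, over all pieces, of the integral of $(\sinh v-g(i))^2$ on piece $i$.

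The image of a piece under $\sinh$ has length $2\int\cosh^3v\,d\nu\le2\cosh^3u/N$, and these lengths sum to $2\sinh u$. A variance is at most a quarter of the squared range. Since $\cosh^2u\le e^{2u}/3=N/(3m)$, we get
$$d\le\frac{\cosh^4u}{N^2}\le\frac1{9K^2},\qquad \frac{\tanh u}N\|g\|^2=\varphi(u)-d.\tag{A4}$$

Fix any clusters and any allocation, adding empty clusters to make $K$ in total. Cluster $k$ corresponds to an interval $I_k$ of length $2z_k$, with $\sum_kz_k=u$. By Lemma 2 and the decomposition of variance, $V_k\tanh(u)/N=\varphi(z_k)-d_k$, where $d_k\ge0$ and $\sum_kd_k=d$. Lemma 1 gives
$$\frac{\tanh u}N\,\mathbb E\|\hat g-g\|^2\ge\sum_k(1-t_k)\varphi(z_k)-d.\tag{A5}$$

*The gain from buckets.* Define
$$D_k=\varphi(z_k)-\varphi(y)-\varphi'(y)(z_k-y)\ge0,$$
so that $\sum_k\varphi(z_k)=K\varphi(y)+\sum_kD_k$. With $p_k=m_k/m$, we claim that
$$t_k\varphi(z_k)\le D_k+p_k\gamma.\tag{A6}$$
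This is trivial for an empty cluster, for which we take $p_k=0$. For the others, $\nu(I_k)\le N_k/N$ and Lemma 1 give
$$t_k\le\min\{1,\;p_ke^{-2u}/\nu(I_k)\}.$$

Suppose $y\le1$. Since $\varphi(y)\le y\varphi'(y)$, we have $\varphi(z_k)\le D_k+z_k\tanh^2y$. By (A3), $z_k\le e^{2u}\nu(I_k)$. Hence $t_k\varphi(z_k)\le D_k+p_ky^2$, as claimed.

Suppose $y>1$. The endpoints of $I_k$ satisfy $|v_1+v_2|\le2u-2z_k$. Also $\varphi(z)\le\sinh2z$ and $\varphi(z)\coth2z\le z$. Thus (A3) gives $\varphi(z_k)/\nu(I_k)\le e^{2u-2z_k}+u$, whence
$$t_k\varphi(z_k)\le p_k\big(e^{-2z_k}+ue^{-2u}\big).$$
On the other hand, $e^{-2z}\le1-\tanh z\le2e^{-2z}$ and $\operatorname{sech}^2y\le4e^{-2y}$ imply
$$D_k=\tanh y-\tanh z_k+(z_k-y)\operatorname{sech}^2y\ge e^{-2z_k}-(2+4y)e^{-2y}.$$
Since $p_k\le1$ and $ue^{-2u}\le ye^{-2y}$, we obtain
$$t_k\varphi(z_k)\le D_k+p_k(2+5y)e^{-2y}\le D_k+p_k/y.$$
The last step uses $7y^2e^{-2y}\le7e^{-2}<1$. This proves (A6).

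*Conclusion.* Put $A=K\varphi(y)-\gamma$ and $B=\varphi(u)$. By (A4)–(A6), the relative error is at least
$$\frac{A-d}{B-d}=\frac1B\Big(A-\frac{d(B-A)}{B-d}\Big).$$
Here $B-A\le K\tanh y+1\le2\min\{K,u\}$ and $B-d\ge u/2$. Therefore
$$\frac{d(B-A)}{B-d}\le\min\Big\{\frac1{Ku},\frac1{K^2}\Big\}\le\gamma.$$
Lemma 3 now gives the lower bound. The vector $g$ does not depend on the clusters or the allocation, so the bound also holds for randomized rules. ∎

### Appendix A.5 Proof of Theorem 3

Put $\psi(\rho)=\rho(1-e^{-1/\rho})=\int_0^1e^{-x/\rho}dx$, which is continuous and increasing.

*Lower bound on $\delta_{\rm KM}$.* Let $\ell=\lceil\sqrt N\rceil$ and $\rho'=(m-K\ell)/N$. Then $\rho'\to\rho$. For large $N$ and any partition, allocate $m_k=\ell+\lfloor\rho'N_k\rfloor$. If $N_k\ge2$, summing the series in Lemma 1 gives
$$t_k\ge\Big(1-\frac1{m_k}\Big)\psi\Big(\frac{m_k}{N_k-1}\Big)\ge\Big(1-\frac1\ell\Big)\psi(\rho').$$
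Since $\sum_kV_k\le\|g\|^2$, it follows that $\liminf\delta_{\rm KM}\ge\psi(\rho)$.

*Upper bound.* Let $N'=N-K+1$ and $H=\sum_{i\le N'}1/i$. Consider
$$g=\Big(1,\tfrac1{\sqrt2},\dots,\tfrac1{\sqrt{N'}},\,-4,-8,\dots,-4(K-1)\Big).$$
Keeping the positive entries together and isolating each negative entry has $K$-means cost less than $H$.

Consider a partition in which the positive entries meet $j$ clusters. Any $p$ positive entries have sum at most $2\sqrt p$, so centering them removes at most $4$ from their energy. The deviations within the $j$ positive parts thus cost at least $H-4j$.

The remaining cost is at least that obtained by replacing each positive part with a single point at its mean. This leaves $K-1+j$ points in at most $K$ clusters, and points in the same cluster are at least $4$ apart. By (A1), a cluster of $p$ such points costs at least $8(p-1)$. The total cost is therefore at least
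$$H-4j+8(j-1),$$
which is at least $H$ when $j\ge2$.

Every optimal partition consequently keeps all positive entries in one cluster $k$. This cluster has $V_k\ge H-4$. For any allocation, the proof of Lemma 1 gives
$$t_k\le\frac{\mathbb EO}{N_k}\le\frac m{N'}\Big(1-\Big(1-\frac1m\Big)^N\Big)\longrightarrow\psi(\rho).$$
Finally, $\|g\|^2\le H+6K^3$ and $H\to\infty$. The relative error is thus at least $1-\psi(\rho)-o(1)$. ∎

### Appendix A.6 Proof of Theorem 4

We use the notation of Appendix A.3. First suppose that
$$u>18,\qquad se^{2u}\le N/u^3.\tag{A7}$$
Let the coordinates of $g$ be independent copies of $X=\sinh v$, where $v$ has law $\nu/\tanh u$. Then $\mathbb E\|g\|^2=N\varphi(u)/\tanh u$. Put $M=\tanh^2y\cosh^2u$.

*A truncated loss.* We claim that every set $Q$ of at most $K$ real numbers satisfies
$$\tanh u\cdot\mathbb E\min\{\operatorname{dist}(X,Q)^2,M\}\ge K\varphi(y).\tag{A8}$$
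For each point of $Q$, consider the $v$ for which that point is nearest to $\sinh v$ and lies within distance $\sqrt M$. These $v$ form an interval of some length $2z_k$. Take $z_k=0$ for unused indices.

By (A3), the complement of these intervals has $\nu$-mass at least $(u-\sum_kz_k)/\cosh^2u$. The loss there equals $M$. By Lemma 2 and convexity, the left side of (A8) is at least
$$\sum_k\varphi(z_k)+\varphi'(y)\Big(u-\sum_kz_k\Big)\ge K\varphi(y).$$

*Side information.* Fix the shared randomness. For each side string $\zeta$, put
$$Y_{i,\zeta}=\min\Big\{\min_c\,(g(i)-F_i(c,\zeta))^2,\;M\Big\}.$$
Any encoder has error at least $Z=\min_\zeta\sum_iY_{i,\zeta}$. For fixed $\zeta$, the variables $Y_{i,\zeta}$ are independent and obey (A8).

Take $\theta=2/(Mu^2)$. For $0\le Y\le M$,
$$e^{-\theta Y}\le1-\theta Y+\theta^2Y^2/2\le1-\theta(1-u^{-2})Y.$$
Jensen's inequality and summation over $\zeta$ yield
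$$e^{-\theta\mathbb EZ}\le\mathbb Ee^{-\theta Z}\le2^s\exp\Big(-\theta(1-u^{-2})\frac{NK\varphi(y)}{\tanh u}\Big).$$
Now use (A7), $K\varphi(y)\le u\tanh^2y$ and $\tanh^2(y)/u\le\gamma$ to obtain
$$\frac{\tanh u}N\,\mathbb EZ\ge K\varphi(y)-\frac{K\varphi(y)}{u^2}-\frac{sMu^2}{2N}\ge K\varphi(y)-\frac32\gamma.\tag{A9}$$

*Part (1).* Take $2u=\Lambda-3\ln\Lambda$. If $u\le18$, there is nothing to prove. Otherwise (A7) holds. Average (A9) over the shared randomness, and average Definition 1 over $g$. This gives
$$1-\delta\ge\frac{K\varphi(y)-2\gamma}{\varphi(u)},\tag{A10}$$
and Lemma 3 applies.

*Part (2).* Take $2u=\Lambda-4\ln\Lambda-\ln(2b)$, and again assume $u>18$. Put $w=\lceil b+2u\rceil$. Place $2^w$ equally spaced points on $[-\sinh u,\sinh u]$, including the endpoints. Their spacing $\Delta$ satisfies
$$\Delta\le\frac{e^u}{K4^u-1}\le\frac1{K\sqrt u},\qquad\text{so}\qquad\frac{\Delta^2}4\le\frac\gamma2.$$

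Clipping the table to this interval does not increase the error on $g$. Rounding each entry without bias to an adjacent grid point then adds at most $N\Delta^2/4$ in expectation. Hence, for each $g$, some grid-valued table has error at most $N\gamma/2$ above the original error.

A grid-valued table and the header together take
$$s=m(w+1)\le m(b+\Lambda)\le2b\Lambda m$$
bits. Thus $se^{2u}\le N/\Lambda^3$, and (A7) holds. Applying (A9) and subtracting $\gamma/2$ gives (A10). Lemma 3 and $\ln2<1$ complete the proof. ∎

### Appendix A.7 Proof of Corollary 2

We follow [1]. Put $\epsilon_t=(\mathbb E\|e_t^i\|^2)^{1/2}$. Theorem 1 gives $\epsilon_{t+1}\le\sqrt{1-\delta}\,(\epsilon_t+\sigma)$, and therefore $\epsilon_t^2\le4(1-\delta)\sigma^2/\delta^2$.

Let bars denote averages over workers, and set $\tilde\omega_t=\omega_t-\eta\bar e_t$. Then $\tilde\omega_{t+1}=\tilde\omega_t-\eta\bar g_t$. Smoothness, unbiasedness and Young's inequality give
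$$\mathbb Ef(\tilde\omega_{t+1})\le\mathbb Ef(\tilde\omega_t)-\frac\eta2\mathbb E\|\nabla f(\omega_t)\|^2+\frac{\eta^3L^2}2\mathbb E\|\bar e_t\|^2+\frac{L\eta^2\sigma^2}2.$$
Sum over $t<R$ and divide by $\eta R/2$. ∎
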